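\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ol}{\overline}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\diag}{\operatorname{diag}}

\title{When Hybrid Feedback Hurts: Exact Regret Exponents for Panoramic Scene Delivery over Bursty Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server that streams an interactive panoramic scene must choose, in every frame, a portion that covers the viewport and survives the wireless channel. The recent AdaPort algorithm treats coverage as full-information feedback and applies Thompson sampling to the channel alone. It is asymptotically optimal when losses are independent over time, but measured losses are bursty. We ask whether its extra feedback is still an advantage when the channel has memory, and find that the advantage can reverse. For a class of restless Markov channels that includes the positively correlated Gilbert--Elliott channel, we determine the exact regret exponents of AdaPort and of its two bandit-feedback predecessors. Each algorithm has an explicit number $\kappa$. Its regret is $T^{1-\kappa+o(1)}$ if $\kappa<1$, and it keeps its i.i.d.\ logarithmic guarantee if $\kappa>1$. Whenever AdaPort has polynomial regret, both predecessors have a strictly smaller exponent, and they can be logarithmic while AdaPort is nearly linear. The main tool shows that the outcomes collected adaptively by Thompson sampling concentrate as well as consecutive outcomes. We also show that delaying the updates of AdaPort restores its i.i.d.\ constant, with no knowledge of the channel memory.
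\end{abstract}

\section{Introduction}

Wireless virtual reality leaves too little bandwidth to send a whole panoramic scene, and too little time to retransmit. The server therefore predicts the user's head pose and sends only a portion of the scene. A frame is useful if the portion covers the viewport (the \emph{prediction outcome}) and its packets arrive (the \emph{transmission outcome}). Large portions favor the first event and small portions the second, so the best size has to be learned.

Three feedback models have been studied. Under 1/B feedback the server sees the product of the two outcomes of the portion it sent. Under 2/B/B feedback it sees them separately \cite{chen,gupta}. Wu, Steiger, Li and Srikant \cite{wu} noticed that the reported head pose reveals the prediction outcome of every portion, a model they call 2/F/B. Their algorithm, AdaPort, multiplies an empirical prediction rate by a Thompson sample of the transmission rate. With i.i.d.\ outcomes it attains the optimal coefficient of $\log T$, and this coefficient is the smallest among the three models.

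However, the testbed of \cite{wu} has transmission outcomes with lag-one autocorrelation between $0.35$ and $0.39$, and their effect is assessed there only by experiment. One might expect such memory to affect all three algorithms alike, since the extra feedback concerns the head motion and not the channel. We ask whether the ranking of the three algorithms survives channel memory. Our contributions are the following.
\begin{enumerate}
\item We find the exact regret exponent of Thompson sampling under each feedback model on restless Markov channels (Theorems~\ref{thm:lower} and~\ref{thm:upper}). On one side of an explicit threshold the i.i.d.\ guarantee holds with the same constant. On the other side the regret is polynomial. On a two-state channel, AdaPort is on the polynomial side whenever the autocorrelation exceeds the relative reward gap.
\item We prove that the ranking reverses (Theorem~\ref{thm:reverse}). When the exponent of AdaPort is positive, it is strictly the largest of the three. It can be arbitrarily close to one while the other two algorithms have logarithmic regret.
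\item We prove a concentration inequality for the outcomes that Thompson sampling collects from a restless channel (Lemma~\ref{lem:conc}). An adaptive sampler can bias its data by reacting to the channel. We show that Thompson sampling reacts too slowly to do so, even at the scale of large deviations.
\item We give \emph{Delayed AdaPort}, which has the i.i.d.\ guarantee of AdaPort, constant included, on every irreducible aperiodic finite-state channel (Theorem~\ref{thm:delay}).
\end{enumerate}

\emph{Note on Notation}: For $u,z\in[0,1]^m$, we write $\Pi(z)=\prod_l z_l$ and $d(u,z)=\sum_l d(u_l,z_l)$, where $d(u_l,z_l)$ is the Bernoulli KL-divergence. The function $d$ is jointly convex and lower semicontinuous. The maximum norm is $\|\cdot\|$. The letter $K$ denotes finite constants that may change between uses. They may depend on the instance and on fixed parameters, but not on time, sample size or history.

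\section{Related Work}

\subsection{Portion Selection and Thompson Sampling}
Chen et al.\ \cite{chen} introduced two-level Thompson sampling. The optimal i.i.d.\ constants under 1/B, 2/B/B and 2/F/B feedback are due to \cite{lai}, \cite{gupta} and \cite{wu}, respectively. Our upper bound uses the waiting-time argument of Agrawal and Goyal \cite{agrawal}. It also uses the idea of Kaufmann et al.\ \cite{kaufmann} of first showing that the best arm is played often.

\subsection{Misspecified and Restless Bandits}
The closest work is that of Fan and Glynn \cite{fan}. They show that optimized UCB algorithms can have polynomial regret under slight misspecification, because the best arm is abandoned after an unlucky start. This mechanism, and the form of our exponent as a ratio of two rate functions, are theirs. For dependent rewards they give lower bounds, with each arm's rewards indexed by its own plays. Their remedy increases exploration and hence the regret constant. A wireless channel is restless, that is, it evolves whichever portion is sent. The law of the collected outcomes then depends on the algorithm \cite{grunewalder}, which is the main obstacle to a matching upper bound. Honda and Takemura \cite{honda} found polynomial regret for Thompson sampling with a different cause, the choice of prior.

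Algorithms designed for restless channels achieve logarithmic regret against the best fixed arm \cite{tekin,gafni} or the myopic policy \cite{barak}, with constants that depend on mixing or hitting times. Thompson sampling with a correctly specified Markov model has Bayesian regret $\widetilde O(\sqrt T)$ \cite{jung}. These results do not cover the Beta posteriors used in \cite{chen,wu}. We know of no earlier exact exponent for such algorithms on a restless channel. Weakening dependence by spacing or delaying observations, as Delayed AdaPort does, is an established device \cite{yu,abeles}.

\section{System Model}

\subsection{Portion Selection over a Markov Channel}
There are $N\ge2$ portions, also called arms. In timeslot $t$, portion $i$ has a prediction outcome $X_i(t)\in\{0,1\}$, a transmission outcome $Y_i(t)\in\{0,1\}$ and a reward $Z_i(t)=X_i(t)Y_i(t)$. As in \cite{wu}, the vectors $\mathbf X(t)$ are i.i.d.\ and independent of the channel. Their means are $\alpha_i\in(0,1)$.

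The channel has a hidden state $s(t)$, a stationary finite Markov chain with transition matrix $P$ and stationary law $\pi$. Given the states, the vectors $\mathbf Y(t)$ are independent, and the law of $\mathbf Y(t)$ depends only on $s(t)$. Its components may be dependent. Let $\beta_i=\bE[Y_i(t)]\in(0,1)$.

\begin{assumption}\label{as:chain}
$P$ has positive entries, is reversible, and has nonnegative eigenvalues.
\end{assumption}

This covers i.i.d.\ channels and the positively correlated Gilbert--Elliott channel \cite{gilbert}, either shared by the portions or independent across them. It also covers every irreducible reversible continuous-time chain observed once per frame.

Let $\mu_i=\alpha_i\beta_i$. We assume that the best portion is unique and label the portions so that $\mu_1>\mu_2\ge\dots\ge\mu_N$. Put $\Delta_i=\mu_1-\mu_i$. The server sends portion $i(t)$, and $n_i(T)$ counts the plays of portion $i$ through timeslot $T$. The regret is
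\[
R(T)=\sum_{t=1}^T\bE\big[Z_1(t)-Z_{i(t)}(t)\big].
\]

\subsection{Discussion and Limitation}
We keep the benchmark of \cite{wu}, the best fixed portion. A policy that tracks the channel state may do better, so our lower bounds also hold against the best such policy. We add memory only to the channel, and Theorem~\ref{thm:reverse} relies on the prediction outcomes being i.i.d. All our regret bounds are asymptotic.

\section{Algorithm Design}

\subsection{Thompson Sampling under the Three Feedback Models}
The three existing algorithms have a common form. Playing arm $i$ reveals a \emph{signal} $V_i(t)\in\{0,1\}^m$. Counters $S_{i,l}$ and $F_{i,l}$ hold the numbers of ones and zeros seen in coordinate $l$. In each timeslot the server draws independent samples $\theta_{i,l}(t)\sim\Beta(S_{i,l}+1,F_{i,l}+1)$ and sends a portion with the largest index
\[
J_i(t)=\ol a_i(t)\,\Pi(\theta_i(t)),
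\]
breaking ties by a fixed rule. The signal, the multiplier $\ol a_i(t)$ and its limit $a_i$ are given below. Here $\ol\alpha_i(t)$ is the mean of $X_i(1),\dots,X_i(t-1)$, and $\ol\alpha_i(1)=0$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
algorithm & $m$ & $V_i$ & $\ol a_i(t)$ & $a_i$\\
\midrule
AdaPort \cite{wu} & 1 & $Y_i$ & $\ol\alpha_i(t)$ & $\alpha_i$\\
2/B/B-TS \cite{chen} & 2 & $(X_i,Y_i)$ & 1 & 1\\
1/B-TS & 1 & $X_iY_i$ & 1 & 1\\
\bottomrule
\end{tabular}
\end{center}
We call these the \emph{basic algorithms}. In each case $\mu_i=a_i\Pi(v_i)$, where $v_i=\bE[V_i(t)]$.

\subsection{Delayed AdaPort}
Fix a nondecreasing, unbounded function $g$ with nonnegative integer values and $g(t)=o(\log t)$, such as $g(t)=\lceil\sqrt{\log t}\,\rceil$. Algorithm~\ref{alg:delay} holds an outcome for $g(t)$ timeslots before using it, and discards the same portion's outcomes in the meantime. Setting $g\equiv0$ would give AdaPort, and we use the convention $g\equiv0$ for all basic algorithms.

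\begin{algorithm}[h]
\caption{Delayed AdaPort}\label{alg:delay}
\begin{algorithmic}[1]
\STATE Start with all counters at zero and no outcome held.
\FOR{$t=1,2,\ldots$}
\STATE Draw the Thompson samples and send a maximizer $i(t)$ of $\ol\alpha_i(t)\theta_i(t)$.
\STATE Update every $\ol\alpha_i$ using $\mathbf X(t)$.
\STATE If no outcome of portion $i(t)$ is held, hold $Y_{i(t)}(t)$ with release time $t+g(t)$. Otherwise discard it.
\STATE If a held outcome has release time $t$, release it into the counters of its portion.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}

We first define the exponent and state three lemmas, which are proved in Appendix~\ref{app:lemmas}. We then give the lower bound, the matching upper bound, and the comparison of the feedback models.

\subsection{The Exponent and the Sampling Lemmas}
Fix a basic algorithm. For $\lambda\in\mathbb R^m$, let $w_{i,s}(\lambda)=\bE[e^{\lambda\cdot V_i(t)}\mid s(t)=s]$, and let $\Lambda_i(\lambda)$ be the logarithm of the spectral radius of $\diag(w_i(\lambda))P$. By Perron--Frobenius theory \cite[Section~3.1]{dembo}, $\Lambda_i$ is convex and differentiable, $\nabla\Lambda_i(0)=v_i$, and $\Lambda_i(\lambda)=\lim_n\frac1n\log\bE\exp(\lambda\cdot\sum_{t\le n}V_i(t))$. With $x=\mu_2/a_1$, define for $u\in[0,1]^m$
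\[
I_i(u)=\sup_\lambda\{\lambda\cdot u-\Lambda_i(\lambda)\},\qquad
D(u)=\min\{d(u,z):z\in[0,1]^m,\ \Pi(z)\ge x\}.
\]
Every signal value has conditional probability bounded away from zero given the earlier timeslots, so $I_i$ is finite on the cube. It vanishes only at $v_i$. Both $I_i$ and $D$ are finite, convex and lower semicontinuous on a polytope, and hence continuous \cite[Theorem~10.2]{rock}. The following minimum is therefore attained and positive:
\begin{equation}\label{eq:kappa}
\kappa=\min_{u:\,\Pi(u)<x}\frac{I_1(u)}{D(u)}.
\end{equation}
Informally, $n$ consecutive signals of the best arm have mean $u$ with probability $e^{-nI_1(u)}$, and the posterior then keeps that arm idle for $e^{nD(u)}$ timeslots. We also put
\[
d_i(y)=\inf\{d(v_i,z):z\in[0,1]^m,\ a_i\Pi(z)\ge y\},\qquad
C_{\rm iid}=\sum_{i\ge2}\frac{\Delta_i}{d_i(\mu_1)},
\]
with $\inf\emptyset=\infty$. This is the optimal i.i.d.\ constant of the corresponding feedback model \cite{lai,gupta,wu}.

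A \emph{record} is a signal that has entered the counters. Let $\hat v_{i,n}$ be the mean of the first $n$ records of arm $i$, with $\hat v_{i,0}=v_i$. Events about $\hat v_{i,n}$ are understood to include its existence. The multipliers are independent of the states, the signals and the server's randomization. We therefore let the \emph{past} at timeslot $t$ consist of the entire multiplier sequence together with all states, signals and samples before $t$.

For a counter vector $\bc$, let $Q_\bc$ be the joint law of the Thompson samples, and put
\[
\Psi(\bc)=\sum_{\text{entries }c\text{ of }\bc}\ \sum_{a=1}^{c}a^{-2}\le 7N.
\]

\begin{lemma}[Slow variation]\label{lem:slow}
For all $\epsilon>0$ and $k\ge1$ there is a $K$ such that, if $\bc'$ arises from $\bc$ by at most $k$ unit increments, then every event $A$ satisfies
\[
|Q_{\bc'}(A)-Q_\bc(A)|\le\epsilon\,Q_\bc(A)+K\big(\Psi(\bc')-\Psi(\bc)\big).
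\]
\end{lemma}

Since $\Psi$ is bounded, the additive errors have a bounded sum along every trajectory. This yields the next two lemmas. The first replaces the usual regret decomposition, which need not hold on a restless channel.

\begin{lemma}[Regret decomposition]\label{lem:decomp}
For the basic algorithms and Delayed AdaPort, and every $\epsilon>0$,
\[
\Big|R(T)-\sum_{i\ge2}\Delta_i\bE[n_i(T)]\Big|\le\epsilon\sum_{i\ge2}\bE[n_i(T)]+K.
\]
\end{lemma}

\begin{lemma}[Concentration of the records]\label{lem:conc}
Fix a basic algorithm, an arm $i$, $\lambda\in\mathbb R^m$ and $\epsilon>0$. For every $t_0$ and $h$, given the past at $t_0$,
\begin{equation}\label{eq:ville}
\Pr\Big(\sup_{t\ge t_0}\sum_{\tau=t_0}^t\id\{i(\tau)=i\}\big(\lambda\cdot V_i(\tau)-\Lambda_i(\lambda)-\epsilon\big)\ge h\Big)\le Ke^{-h}.
\end{equation}
Consequently, for every $\epsilon>0$ and all $n$ and $u$,
\begin{equation}\label{eq:types}
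\Pr(\hat v_{i,n}=u)\le Ke^{-n(I_i(u)-\epsilon)}.
\end{equation}
For Delayed AdaPort, \eqref{eq:types} holds with $I_i(u)$ replaced by $d(u,\beta_i)$.
\end{lemma}

Since $\hat v_{i,n}$ takes at most $(n+1)^m$ values, \eqref{eq:types} implies that $\Pr(\|\hat v_{i,n}-v_i\|>\delta)$ decays exponentially in $n$ for each $\delta>0$.

\subsection{Regret Lower Bound}

\begin{theorem}\label{thm:lower}
(Lower bound) Each basic algorithm satisfies $\Pr(n_1(T)\le T/2)\ge T^{-\kappa-o(1)}$. If $\kappa<1$, then
\[
R(T)\ge T^{1-\kappa-o(1)}.
\]
\end{theorem}
\begin{proof}
The first claim is proved in Appendix~\ref{app:lower}. There, a bounded number of early failures of the other arms makes the algorithm play arm 1 about $\log T/D(u)$ times in a row. These plays have mean close to $u$, and arm 2 then takes over until timeslot $T$. The second claim follows from the first and Lemma~\ref{lem:decomp} with $\epsilon=\Delta_2/2$.
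\end{proof}

\begin{remark}[Two-state channel]
Let $Y_1(t)$ be a two-state Markov chain with lag-one autocorrelation $\rho\in[0,1)$. A failure is followed by another with probability $1-(1-\rho)\beta_1$. For AdaPort, taking $u=0$ in \eqref{eq:kappa} gives
\begin{equation}\label{eq:gilbert}
\kappa\le\frac{\log(1-(1-\rho)\beta_1)}{\log(1-\beta_1\mu_2/\mu_1)}.
\end{equation}
Thus AdaPort has polynomial regret whenever $\rho>\Delta_2/\mu_1$.
\end{remark}

\subsection{Regret Upper Bounds}

\begin{theorem}\label{thm:upper}
(Upper bound) For each basic algorithm, if $\kappa\le1$, then $R(T)\le T^{1-\kappa+o(1)}$. If $\kappa>1$, then
\[
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le C_{\rm iid}.
\]
\end{theorem}

\begin{theorem}\label{thm:delay}
(Delayed AdaPort) For every irreducible aperiodic $P$, whether or not Assumption~\ref{as:chain} holds, Algorithm~\ref{alg:delay} satisfies
\[
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{i\ge2:\,\alpha_i>\mu_1}\frac{\Delta_i}{d(\beta_i,\mu_1/\alpha_i)}.
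\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:delay}]
The channel enters only through Lemma~\ref{lem:decomp} and \eqref{eq:types}. For Delayed AdaPort, the proofs of both need only that $P$ is irreducible and aperiodic. For that algorithm we read $I_i$ as $d(\cdot,\beta_i)$, also in \eqref{eq:kappa}. Then $\kappa>1$, because $d(u,\beta_1)>d(u,x)$ for $u\in[0,x]$.

Call a timeslot \emph{$y$-low} if all its indices are at most $y$. The following lemma is proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:counts}
Write $g=g(T)$.
\begin{enumerate}
\item[(a)] Let $i\ge2$, $y>\mu_i$ and $0<\nu<d_i(y)$. The number of $t\le T$ with $i(t)=i$ and $J_i(t)>y$ is at most $(\log T)/\nu+\Xi$, where $\Xi\ge0$ and $\bE[\Xi]=O(g+1)$.
\item[(b)] Let $0<k\le1$ and $k<\kappa$. For some $y_0\in(\mu_2,\mu_1)$, the expected number of $y_0$-low timeslots $t\le T$ is $O((g+1)T^{1-k})$.
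\end{enumerate}
\end{lemma}

A suboptimal play either has index above $y_0$ or falls in a $y_0$-low timeslot. Hence
\begin{equation}\label{eq:crude}
\sum_{i\ge2}\bE[n_i(T)]=O\big((g+1)T^{1-k}+\log T\big).
\end{equation}
If $\kappa\le1$, we let $k\uparrow\kappa$ and apply Lemma~\ref{lem:decomp}.

Suppose that $\kappa>1$ and take $k=1$, so that \eqref{eq:crude} is $O(\log T)$. Fix $y_1\in(y_0,\mu_1)$, and let $T_1=\lceil\log^3T\rceil$ and $\mathcal E=\{n_1(T_1)\ge T_1/2\}$. By \eqref{eq:crude} and Markov's inequality, $\Pr(\mathcal E^c)\to0$. The following three kinds of suboptimal play each have expected count $o(\log T)$.
\begin{enumerate}
\item[(i)] \emph{Plays up to timeslot $T_1$.} By \eqref{eq:crude}, these contribute $O(\log T_1)$.
\item[(ii)] \emph{Plays on $\mathcal E^c$.} Both parts of Lemma~\ref{lem:counts}, at level $y_0$, bound these by $O(\log T)\Pr(\mathcal E^c)+O(g+1)$.
\item[(iii)] \emph{Plays on $\mathcal E$, after $T_1$, with index at most $y_1$.} These require $J_1(t)\le y_1$, while arm 1 has at least $T_1/(2g+2)-1\ge\log^2T$ records for large $T$. For a small fixed $\delta$, either $\ol a_1(t)$ is more than $\delta$ from $a_1$, or the mean of the records is more than $\delta$ from $v_1$, or $\theta_1(t)$ is more than $\delta$ from that mean. The first event has summable probability by Hoeffding's inequality. The other two have probability $o(1/T)$ by \eqref{eq:types} and the posterior tail bound \eqref{eq:tail} below.
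\end{enumerate}
All other suboptimal plays have index above $y_1$. Lemma~\ref{lem:counts}(a) then gives $\limsup_T\bE[n_i(T)]/\log T\le1/d_i(y_1)$. By compactness and lower semicontinuity, $d_i(y_1)\to d_i(\mu_1)$ as $y_1\uparrow\mu_1$. Lemma~\ref{lem:decomp} completes the proof.
\end{proof}

\subsection{Comparison of the Feedback Models}
Let $\kappa_{\rm F}$, $\kappa_{\rm BB}$ and $\kappa_{\rm B}$ be the values of \eqref{eq:kappa} for AdaPort, 2/B/B-TS and 1/B-TS. A smaller value means a larger regret exponent.

\begin{theorem}\label{thm:reverse}
(Reversal)
\begin{enumerate}
\item[(a)] On every instance, $\min\{\kappa_{\rm BB},\kappa_{\rm B}\}\ge\min\{1,\kappa_{\rm F}\}$. The inequality is strict if $\kappa_{\rm F}<1$.
\item[(b)] For every $\epsilon>0$ there is an instance with two portions and a two-state channel on which AdaPort has regret $\Omega(T^{1-\epsilon})$, while 2/B/B-TS and 1/B-TS have regret $O(\log T)$.
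\end{enumerate}
\end{theorem}
\begin{proof}
Write $\alpha=\alpha_1$, and let $\Lambda$, $I$, $D$ and $x=\mu_2/\alpha$ refer to arm 1 under AdaPort. Primes refer to one of the other two algorithms.

For 2/B/B-TS, independence gives $I'(a,b)=I(b)+d(a,\alpha)$. For 1/B-TS,
\[
\Lambda'(\lambda)=\Lambda\big(\log(1-\alpha+\alpha e^\lambda)\big)=\max_{a,b\in[0,1]}\{\lambda ab-b\,d(a,\alpha)-I(b)\}.
\]
The function $u\mapsto\min_{ab=u}\{I(b)+b\,d(a,\alpha)\}$ is lower semicontinuous. It is convex because the perspective $b\,d(u/b,\alpha)$ is jointly convex. Its conjugate is $\Lambda'$, so it equals $I'$.

Let $u$ attain $\kappa'$. In both cases there are $a,b$ with $ab=\Pi(u)<\mu_2$ and
\begin{equation}\label{eq:split}
I'(u)=I(b)+E,\qquad D'(u)\le D(b)+E,
\end{equation}
where $E=d(a,\alpha)$ for 2/B/B-TS and $E=b\,d(a,\alpha)$ for 1/B-TS. For the inequality, put $b^+=\max\{b,x\}$ and use the feasible point $z=(\alpha,b^+)$ or $z=\alpha b^+$, respectively. In the second case, data processing gives $d(ab,\alpha b^+)\le d(b,b^+)+b\,d(a,\alpha)$.

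(a) Since $I\ge\kappa_{\rm F}D$, \eqref{eq:split} yields
\[
\kappa'\ge\frac{\kappa_{\rm F}D(b)+E}{D(b)+E}\ge\min\{1,\kappa_{\rm F}\}.
\]
The last step is strict if $\kappa_{\rm F}<1$ and $E>0$. If $E=0$, then $\Pi(u)=\alpha b$ and $b<x$, and it suffices to show that $D'(u)<D(b)$. For 1/B-TS, convexity gives $d(\alpha b,\alpha x)\le\alpha\,d(b,x)<D(b)$. For 2/B/B-TS, move $z$ to $(\alpha+\eta,\mu_2/(\alpha+\eta))$ with $\eta>0$ small. The divergence grows by $O(\eta^2)$ in the first coordinate and falls by $\Theta(\eta)$ in the second.

(b) Raising each coordinate of $u$ to at least $\sqrt{\mu_2}$ gives a feasible point, so $D'(u)\le-2\log(1-\sqrt{\mu_2})$. Suppose that
\begin{equation}\label{eq:small}
I(x)>-2\log(1-\sqrt{\mu_2}).
\end{equation}
If $b\le x$, then $I'(u)\ge I(b)\ge I(x)>D'(u)$. If $b>x$, the point $z$ used for \eqref{eq:split} has $d(u,z)\le E$ and $\Pi(z)>\mu_2$. Moving it slightly toward $u$ shows that $D'(u)<E\le I'(u)$. Thus \eqref{eq:small} implies $\kappa'>1$.

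Now let $Y_1=Y_2$ be a two-state chain with mean $1/2$ and autocorrelation $\rho$, and let $\alpha_2=\alpha/2$, so that $x=1/4$. By \eqref{eq:gilbert}, $\kappa_{\rm F}<\min\{\epsilon,1\}$ for $\rho$ close to one, whatever the value of $\alpha$. Since $I(x)>0$ does not depend on $\alpha$, \eqref{eq:small} holds for small $\alpha$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give the claim.
\end{proof}

\begin{remark}
Equation~\eqref{eq:split} explains the reversal. A Beta posterior is overconfident about a bursty signal and correctly calibrated about an i.i.d.\ one. The bandit algorithms carry uncertainty of both kinds, and their uncertainty about the prediction rate keeps an unlucky portion in play. Full-information feedback removes that protection.
\end{remark}

\section{Numerical Illustration}
We evaluate \eqref{eq:gilbert} on the statistics reported in \cite{wu}. The smallest portion there has throughput about $0.889\times0.918\approx0.816$. Identifying it with the minimum-delivery heuristic, it trails the best portion by $88.3/3000\approx0.029$ per timeslot. Hence $\mu_2/\mu_1\ge0.96$. The best portion is one of the two middle ones, whose transmission rates are about $0.91$ and $0.87$. With $\rho=0.35$, \eqref{eq:gilbert} gives $\kappa_{\rm F}\le0.44$ and $\kappa_{\rm F}\le0.47$, respectively.

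On a two-state channel fitted to these numbers, with i.i.d.\ prediction outcomes, the regret of AdaPort therefore grows faster than $\sqrt T$, the worst-case rate of EXP3. This does not conflict with the measurements in \cite{wu}. The growth comes from rare sessions in which the best portion is abandoned, and it need not be visible at $T=3000$. We have run no experiments of our own.

\section{Conclusion and Future Work}
We determined the regret exponents of three portion selection algorithms on restless Markov channels. AdaPort, the best of them on a memoryless channel, is strictly the worst once channel memory makes its regret polynomial. Delaying its updates restores its i.i.d.\ guarantee. Three questions remain: the exact growth rate at $\kappa=1$, the exponent without Assumption~\ref{as:chain}, and the comparison when the prediction outcomes also have memory.

\begin{thebibliography}{99}
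\bibitem{chen} J. Chen, B. Li, and R. Srikant, ``Thompson-sampling-based wireless transmission for panoramic video streaming,'' in \emph{WiOpt}, 2020.
\bibitem{gupta} H. Gupta, J. Chen, B. Li, and R. Srikant, ``Online learning-based rate selection for wireless interactive panoramic scene delivery,'' in \emph{IEEE INFOCOM}, 2022.
\bibitem{wu} X. Wu, J. Steiger, B. Li, and R. Srikant, ``Hybrid feedback-guided optimal learning for wireless interactive panoramic scene delivery,'' arXiv:2602.07273, 2026.
\bibitem{lai} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, 1985.
\bibitem{agrawal} S. Agrawal and N. Goyal, ``Near-optimal regret bounds for Thompson sampling,'' \emph{J. ACM}, 2017.
\bibitem{kaufmann} E. Kaufmann, N. Korda, and R. Munos, ``Thompson sampling: An asymptotically optimal finite-time analysis,'' in \emph{ALT}, 2012.
\bibitem{fan} L. Fan and P. W. Glynn, ``The fragility of optimized bandit algorithms,'' arXiv:2109.13595, 2021.
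\bibitem{grunewalder} S. Gr\"unew\"alder and A. Khaleghi, ``Approximations of the restless bandit problem,'' \emph{J. Mach. Learn. Res.}, 2019.
\bibitem{honda} J. Honda and A. Takemura, ``Optimality of Thompson sampling for Gaussian bandits depends on priors,'' in \emph{AISTATS}, 2014.
\bibitem{tekin} C. Tekin and M. Liu, ``Online learning of rested and restless bandits,'' \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{gafni} T. Gafni and K. Cohen, ``Learning in restless multi-armed bandits via adaptive arm sequencing rules,'' arXiv:1906.08120, 2019.
\bibitem{barak} O. Barak, T. Gafni, S. Ginzach, and K. Cohen, ``Learning the myopic policy in restless bandits with unknown Markovian dynamics,'' arXiv:2612.03635, 2026.
\bibitem{jung} Y. H. Jung, M. Abeille, and A. Tewari, ``Thompson sampling in non-episodic restless bandits,'' arXiv:1910.05654, 2019.
\bibitem{yu} B. Yu, ``Rates of convergence for empirical processes of stationary mixing sequences,'' \emph{Ann. Probab.}, 1994.
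\bibitem{abeles} B. Ab\'el\`es, E. Clerico, and G. Neu, ``Generalization bounds for mixing processes via delayed online-to-PAC conversions,'' in \emph{ALT}, 2025.
\bibitem{gilbert} E. N. Gilbert, ``Capacity of a burst-noise channel,'' \emph{Bell Syst. Tech. J.}, 1960; E. O. Elliott, ``Estimates of error rates for codes on burst-noise channels,'' \emph{Bell Syst. Tech. J.}, 1963.
\bibitem{dembo} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{birkhoff} G. Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Trans. Amer. Math. Soc.}, 1957.
\end{thebibliography}

\appendices

\section{Proofs of Lemmas~\ref{lem:slow}--\ref{lem:conc}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Consider one increment, which turns $\Beta(a,b)$ into $\Beta(a+1,b)$ and raises $\Psi$ by $a^{-2}$. A failure is symmetric. The likelihood ratio is $L=\theta(a+b)/a$. Write $\theta=\Gamma_a/(\Gamma_a+\Gamma_b)$ with independent Gamma variables. Since $\theta$ is independent of $\Gamma_a+\Gamma_b$, we have $L=\bE[\Gamma_a/a\mid\theta]$. By Jensen's inequality,
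\[
\bE(L-1)^4\le\bE(\Gamma_a/a-1)^4=\frac{3a^2+6a}{a^4}\le\frac9{a^2}.
\]
For $\eta>0$ we have $|L-1|\le\eta+(L-1)^4/\eta^3$. One increment therefore changes $Q_\bc(A)$ by at most $\eta Q_\bc(A)+9\eta^{-3}a^{-2}$. By induction, at most $k$ increments change it by at most
\[
\big((1+\eta)^k-1\big)Q_\bc(A)+9\eta^{-3}(1+\eta)^k\big(\Psi(\bc')-\Psi(\bc)\big).
\]
Choose $\eta$ with $(1+\eta)^k=1+\epsilon$.
\end{proof}

Let $\bc(t)$ be the counter vector at the start of timeslot $t$. It receives at most $m$ increments per timeslot. Let $r_i(t,\bc)$ be the probability that arm $i$ is selected with counters $\bc$ and the multipliers of timeslot $t$. This equals $Q_\bc(A)$ for an event $A$ that does not depend on $\bc$, so Lemma~\ref{lem:slow} applies to it.

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Let $h_i(s)=\bE[\alpha_1Y_1(t)-\alpha_iY_i(t)\mid s(t)=s]$. Then $|h_i|\le1$, and $h_i$ has mean $\Delta_i$ under $\pi$. Since $\mathbf X(t)$ is independent of $(i(t),\mathbf Y(t))$,
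\[
R(T)=\sum_{i\ge2}R_i,\qquad R_i=\sum_{t\le T}\bE\big[r_i(t,\bc(t))\,h_i(s(t))\big].
\]
Fix $\eta\in(0,1/2)$ and choose $k$ with $\|P^{k+1}h_i-\Delta_i\|\le\eta$. Let $G=\sum_{k<t\le T}\bE[r_i(t,\bc(t-k))]$. Lemma~\ref{lem:slow} and telescoping of $\Psi$ give
\[
\sum_{k<t\le T}\bE\big|r_i(t,\bc(t))-r_i(t,\bc(t-k))\big|\le\eta G+K.
\]
Hence $|\bE[n_i(T)]-G|\le\eta G+K$. Also, $r_i(t,\bc(t-k))$ is determined by the past at $t-k$, and given that past the mean of $h_i(s(t))$ is within $\eta$ of $\Delta_i$. Hence $|R_i-\Delta_iG|\le2\eta G+K$. Together these give $|R_i-\Delta_i\bE[n_i(T)]|\le6\eta\bE[n_i(T)]+K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Condition on the multipliers, so that $r(t,\bc)=r_i(t,\bc)$ is a deterministic function. We build a potential for frozen counters and then show that it tolerates their updates.

\emph{Step 1: a contraction.} Let $W=e^{-\Lambda_i(\lambda)-\epsilon}\diag(w_i(\lambda))$, $W_r=(1-r)\mathrm{Id}+rW$ and $\omega=1-e^{-\epsilon}$. By Assumption~\ref{as:chain}, $P$ has a self-adjoint square root on $L^2(\pi)$. The self-adjoint operator $P^{1/2}WP^{1/2}$ has the same nonzero spectrum as $WP$, so its norm is $1-\omega$. Thus $P^{1/2}W_rP^{1/2}$ has norm at most $1-\omega r$ for $r\in[0,1]$. In terms of the seminorm $|f|_P=\langle f,Pf\rangle_\pi^{1/2}$,
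\begin{equation}\label{eq:contract}
|W_rPf|_P\le e^{-\omega r}|f|_P.
\end{equation}

\emph{Step 2: the potential.} For positive vectors, let $H(f,f')=\max_s\log(f_s/f'_s)-\min_s\log(f_s/f'_s)$. Birkhoff's theorem \cite{birkhoff} states that a matrix $P$ with positive entries satisfies $H(Pf,Pf')\le\gamma H(f,f')$ for some $\gamma\in(0,1)$. Positive diagonal matrices preserve $H$, and $H(W_rf,W_{r'}f)\le K_1|r-r'|$ for a constant $K_1$. If $|f|_P=|f'|_P$, then neither vector strictly dominates the other, so $\|\log f-\log f'\|\le H(f,f')$.

Fix a horizon $T'$. Set $f_{T'+1}(\bc)=\mathbf 1$ and $q_{T'+1}(\bc)=0$, and define backward in time
\[
f_t(\bc)=\frac{W_{r(t,\bc)}Pf_{t+1}(\bc)}{|W_{r(t,\bc)}Pf_{t+1}(\bc)|_P},\qquad
q_t(\bc)=r(t,\bc)+\gamma q_{t+1}(\bc).
\]
Put $\phi_t(\bc)=e^{-\omega q_t(\bc)}f_t(\bc)$. By \eqref{eq:contract}, entrywise,
\begin{equation}\label{eq:drift}
W_{r(t,\bc)}P\phi_{t+1}(\bc)\le e^{-\omega(1-\gamma)q_{t+1}(\bc)}\phi_t(\bc).
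\end{equation}
The properties of $H$ give $H(f_t(\bc),f_t(\bc'))\le K_1|r(t,\bc)-r(t,\bc')|+\gamma H(f_{t+1}(\bc),f_{t+1}(\bc'))$. Therefore
\begin{equation}\label{eq:lip}
\|\log\phi_t(\bc')-\log\phi_t(\bc)\|\le(K_1+\omega)\sum_{k=0}^{T'-t}\gamma^k|r(t+k,\bc')-r(t+k,\bc)|.
\end{equation}
The same comparison with $r\equiv0$ shows that $\|\log\phi_t(\bc)\|\le(K_1+\omega)/(1-\gamma)$.

\emph{Step 3: updating the counters.} Apply Lemma~\ref{lem:slow} with relative error $\omega(1-\gamma)/(K_1+\omega)$ to each term of \eqref{eq:lip}. There is then a constant $K_2$ such that, whenever $\bc'$ can follow $\bc$ in one timeslot,
\begin{equation}\label{eq:update}
e^{-K_2\Psi(\bc')}\phi_{t+1}(\bc')\le e^{\omega(1-\gamma)q_{t+1}(\bc)}\,e^{-K_2\Psi(\bc)}\phi_{t+1}(\bc).
\end{equation}
Let $\Sigma_t$ be the sum in \eqref{eq:ville} taken over $t_0\le\tau<t$, and define
\[
M_t=e^{\Sigma_t-K_2\Psi(\bc(t))}\,\big[\phi_t(\bc(t))\big]_{s(t)}.
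\]
Given the past at $t$ and the state $s(t)$, the variables $i(t)$, $V_i(t)$ and $s(t+1)$ are independent. We bound $M_{t+1}$ by \eqref{eq:update}, take this conditional expectation, and apply \eqref{eq:drift}. The two factors containing $q_{t+1}$ cancel, so $M_t$ is a positive supermartingale. The ratio $M_t/e^{\Sigma_t}$ lies between positive constants that do not depend on $T'$. Ville's maximal inequality and $T'\to\infty$ give \eqref{eq:ville}.

Since $I_i$ is continuous on the compact cube, there are finitely many $\lambda$ such that every $u$ satisfies $\lambda\cdot u-\Lambda_i(\lambda)\ge I_i(u)-\epsilon/2$ for one of them. Applying \eqref{eq:ville} to that $\lambda$, with $\epsilon/2$ and $h=n(I_i(u)-\epsilon)$, gives \eqref{eq:types}.

\emph{Delayed AdaPort.} Let $\tau_n\ge n$ be the timeslot in which the $n$-th held outcome of arm $i$ is observed. Let $\sigma(t)$ be the largest $t'$ with $t'+g(t')<t$, or zero if there is none. Then $t-\sigma(t)\to\infty$. The event $\{\tau_n=t\}$, and on it the first $n-1$ records of arm $i$, are determined by the multipliers, the server's randomization and the channel up to timeslot $\sigma(t)$. Given these, the mean of $e^{\lambda Y_i(t)}$ is at most $(1+\eta_n)(1-\beta_i+\beta_ie^\lambda)$ for all $t\ge n$, where $\eta_n\to0$ because $P$ is irreducible and aperiodic. Summing over $t$ and inducting on $n$,
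\[
\bE\big[e^{\lambda n\hat v_{i,n}}\id\{\tau_n<\infty\}\big]\le Ke^{n\epsilon/2}(1-\beta_i+\beta_ie^\lambda)^n.
\]
Markov's inequality, with finitely many $\lambda$ as above, gives \eqref{eq:types} with rate $d(u,\beta_i)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first collect some tools that are also used in Appendix~\ref{app:upper}. Call timeslot $t$ \emph{$\delta$-regular} if $|\ol a_i(t)-a_i|\le\delta$ for all $i$. By Hoeffding's inequality, the expected number of irregular timeslots is finite.

A $\mathrm{Binomial}(n,z)$ variable equals the integer $nu$ with probability between $e^{-nd(u,z)}/(n+1)$ and $e^{-nd(u,z)}$. Hence, when an arm has $n$ records with mean $u$, the density $\psi$ of its Thompson sample $\theta$ satisfies
\begin{equation}\label{eq:density}
e^{-nd(u,z)}\le\psi(z)\le(n+1)^me^{-nd(u,z)}.
\end{equation}
By Pinsker's inequality,
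\begin{equation}\label{eq:tail}
\Pr(\|\theta-u\|>\delta)\le(n+1)^me^{-2n\delta^2}.
\end{equation}

\begin{lemma}[cf.\ \cite{agrawal}]\label{lem:wait}
Consider the regular timeslots $t\le T$ in which arm $j$ has exactly $n$ records, and condition on the past when its $n$-th record has just entered. Suppose that $J_j(t)>y$ has conditional probability at least $p>0$ in each of them. Then the expected number of them that are $y$-low is at most $(g(T)+1)(1-p)/p$.
\end{lemma}
\begin{proof}
Keep only the timeslots in which all other indices are at most $y$. The indices are independent given the past. Each kept timeslot is therefore low with conditional probability at most $1-p$, and otherwise arm $j$ is played. Arm $j$ is played at most $g(T)+1$ times while it has $n$ records. The count is thus dominated by a sum of $g(T)+1$ geometric variables with mean $(1-p)/p$.
\end{proof}

We now prove the theorem. Fix $u\in(0,1)^m$ with $\Pi(u)<x$, and fix $\epsilon\in(0,D(u)/2)$. Since $u$ is interior to the domain of $I_1$, there is a $\lambda$ with $\nabla\Lambda_1(\lambda)=u$ and $I_1(u)=\lambda\cdot u-\Lambda_1(\lambda)$. By compactness and lower semicontinuity, we can fix $y\in(0,\mu_2)$ and then $\delta>0$ such that
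\begin{gather}
d(u',z)\ge D(u)-\epsilon\quad\text{whenever }\|u'-u\|\le2\delta\text{ and }(a_1+\delta)\Pi(z)\ge y,\label{eq:choice1}\\
(a_2-\delta)\,\Pi(v_2-2\delta\mathbf 1)>y.\label{eq:choice2}
\end{gather}
We also require $\delta\sum_l|\lambda_l|\le\epsilon$ and $2\delta<\min_{i,l}\{a_i,u_l,v_{2,l}\}$. Choose $t_0$ so that, with probability at least $1/2$, all timeslots after $t_0$ are $\delta$-regular. Condition on such a multiplier sequence. Let
\[
n=\Big\lceil\frac{\log T}{D(u)-2\epsilon}\Big\rceil.
\]
We prescribe four phases after timeslot $t_0$. The constants $L_1$ and $L_2$ are chosen in that order and do not depend on $T$.

\emph{Phase 1.} Each arm $j\ge2$ is played $L_1$ times with the all-zero signal, and arm 1 is played $L_1$ times with the all-one signal. The counters stay bounded. Hence each prescribed play and signal has conditional probability bounded below, and the phase occurs with probability at least $1/K$.

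\emph{Phase 2.} Arm 1 is played in each of the next $n$ timeslots, and its signals $V^{(1)},\dots,V^{(n)}$ there satisfy
\begin{equation}\label{eq:tube}
\Big\|\sum_{j\le k}V^{(j)}-ku\Big\|\le\delta k+B\qquad\text{for all }k\le n.
\end{equation}
To choose $B$, let $\xi$ be the right Perron vector of $P\diag(w_1(\lambda))$. Multiply the probability of moving from state $s$ to state $s'$ with signal $z$ by $e^{\lambda\cdot z-\Lambda_1(\lambda)}\xi_{s'}/\xi_s$. This gives an irreducible finite chain whose stationary mean signal is $\nabla\Lambda_1(\lambda)=u$. By the strong law, there is a $B$ for which \eqref{eq:tube} has tilted probability at least $1/2$, for every $n$ and every initial state. Undoing the tilt, \eqref{eq:tube} has true probability at least $e^{-n(I_1(u)+\epsilon)}/K$.

Take $L_1\ge t_0+2B$. Under \eqref{eq:tube}, the mean of the records of arm 1 stays at least $u/2$ in every coordinate, and there are at least $L_1$ records. Every Thompson sample of every other arm has mean at most $(t_0+1)/L_1$. By \eqref{eq:tail} and Markov's inequality, for large $L_1$ arm 1 is selected with probability at least $e^{-\epsilon}$ in each timeslot of the phase. The randomization is independent of the signals, so the phase occurs with probability at least $e^{-n(I_1(u)+2\epsilon)}/K$.

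For large $T$, arm 1 now has between $n$ and $n+K$ records, with mean within $2\delta$ of $u$. By \eqref{eq:density} and \eqref{eq:choice1}, until it is played again,
\begin{equation}\label{eq:starve}
\Pr(J_1(t)>y\mid\text{past})\le(n+K)^me^{-n(D(u)-\epsilon)}\le\frac1{8T}.
\end{equation}

\emph{Phase 3.} Arm 2 is played $L_2$ times with the all-one signal. The counters of all arms $j\ge2$ stay bounded. By \eqref{eq:choice2} and \eqref{eq:starve}, the probability that $J_2(t)$ alone exceeds $y$ is bounded below in each timeslot. The phase occurs with probability at least $1/K$.

\emph{Phase 4.} Arm 1 is not played again through timeslot $T$. We show that this has conditional probability at least $1/2$ when $L_2$ is large.

Let $\mathcal B$ be the event that, for some $l$, coordinate $l$ of the mean of the records of arm 2 is ever below $v_{2,l}-\delta$ after Phase 3. Let $\mathbf e_l$ be the $l$-th unit vector. Since $\nabla\Lambda_2(0)=v_2$, there are $\eta,\epsilon'>0$ with $\Lambda_2(-\eta\mathbf e_l)+\epsilon'\le-\eta(v_{2,l}-\delta)$ for all $l$. On $\mathcal B$, some partial sum of $v_{2,l}-\delta-V_{2,l}(t)$ over the plays of arm 2 after Phase 3 reaches $\delta L_2-t_0-L_1$. By \eqref{eq:ville},
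\[
\Pr(\mathcal B)\le Ke^{-\eta(\delta L_2-t_0-L_1)},
\]
where $K$ does not depend on $L_2$. This is at most $1/8$ for large $L_2$.

Before $\mathcal B$ occurs, \eqref{eq:choice2} and \eqref{eq:tail} give $\Pr(J_2(t)\le y\mid\text{past})\le(k+1)^me^{-2k\delta^2}$ when arm 2 has $k$ records. By Lemma~\ref{lem:wait}, the expected number of $y$-low timeslots in Phase 4 before $\mathcal B$ is at most $2\sum_{k\ge L_2}(k+1)^me^{-2k\delta^2}\le1/8$ for large $L_2$. The next play of arm 1 requires either a $y$-low timeslot or $J_1(t)>y$. With \eqref{eq:starve}, it happens by timeslot $T$ with probability at most $3/8$.

Multiplying the probabilities of the four phases, for large $T$,
\[
\Pr(n_1(T)\le T/2)\ge\frac1K\,T^{-\frac{I_1(u)+2\epsilon}{D(u)-2\epsilon}}.
\]
Let $\epsilon\downarrow0$ and optimize over $u$. By continuity of $I_1$ and $D$, interior points approach the minimum in \eqref{eq:kappa}. \hfill$\square$

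\section{Proof of Lemma~\ref{lem:counts}}\label{app:upper}

\emph{Part (a).} By compactness and lower semicontinuity, there are $\delta>0$ and $\nu'>\nu$ such that $d(u,z)\ge\nu'$ whenever $\|u-v_i\|\le\delta$ and $(a_i+\delta)\Pi(z)\ge y$. Timeslots that are not $\delta$-regular contribute $O(1)$ in expectation. Plays made while the mean of the records is more than $\delta$ from $v_i$ contribute at most $(g+1)\sum_n\Pr(\|\hat v_{i,n}-v_i\|>\delta)=O(g+1)$.

In any remaining timeslot in which arm $i$ has $n$ records, \eqref{eq:density} gives $\Pr(J_i(t)>y\mid\text{past})\le Ke^{-n\nu}$. Plays with $n>(\log T)/\nu$ thus contribute at most $K$ in expectation. For each $n$, at most $g$ timeslots begin with an outcome of arm $i$ held, so plays whose outcome is discarded contribute at most $gK\sum_ne^{-n\nu}=O(g)$. Each of the other plays has a different value of $n\le(\log T)/\nu$, so there are at most $(\log T)/\nu+1$ of them.

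\emph{Part (b).} Fix $\zeta\in(0,1)$ with $x<\zeta^m<\Pi(v_1)$. Fix $\delta_0>0$ such that $\Pi(z)>\zeta^m$ whenever $\|z-v_1\|\le2\delta_0$. Let $I_0>0$ be the infimum of $I_1(u)$ over $\|u-v_1\|>\delta_0$. Choose $\epsilon\in(0,1)$ so small that
\[
\chi=(1-k/\kappa)I_0-\epsilon+m\log(1-\epsilon)>0.
\]
Put $x_\epsilon=x^{1-\epsilon}\zeta^{m\epsilon}\in(x,\zeta^m)$. Choose $y_0\in(\mu_2,a_1x_\epsilon)$, and then $\delta>0$ with $(a_1-\delta)x_\epsilon>y_0$.

Let $p_n$ be the posterior probability that $\Pi(\theta_1)\ge x_\epsilon$ when arm 1 has $n$ records. By Lemma~\ref{lem:wait}, the expected number of $y_0$-low timeslots is at most
\begin{equation}\label{eq:lowsum}
K+(g+1)\sum_{n\ge0}\bE\Big[\min\Big\{T,\frac{1-p_n}{p_n}\Big\}\Big],
\end{equation}
where the $n$-th term is zero on the event that arm 1 never has $n$ records.

Suppose that $\hat v_{1,n}=u$, and let $z$ attain $D(u)$. Consider any point $z'$ of the box $(1-\epsilon)z+\epsilon[\zeta,1]^m$. The weighted AM--GM inequality gives $\Pi(z')\ge x_\epsilon$. Also $z'_l\ge(1-\epsilon)z_l$ and $1-z'_l\ge(1-\epsilon)(1-z_l)$, so $d(u,z')\le D(u)-m\log(1-\epsilon)$. Integrating \eqref{eq:density} over the box,
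\begin{equation}\label{eq:pn}
p_n\ge\big(\epsilon(1-\zeta)\big)^m(1-\epsilon)^{mn}e^{-nD(u)}.
\end{equation}

If $\|u-v_1\|\le\delta_0$, then $1-p_n\le(n+1)^me^{-2n\delta_0^2}$ by \eqref{eq:tail}. Using \eqref{eq:pn} for the finitely many $n$ at which this bound exceeds $1/2$, these values of $u$ contribute $O(1)$ to the sum in \eqref{eq:lowsum}.

For the other values of $u$, we use $\min\{T,1/p_n\}\le T^{1-k}p_n^{-k}$. The definition of $\kappa$ gives $I_1(u)-kD(u)\ge(1-k/\kappa)I_0$. By \eqref{eq:types} and \eqref{eq:pn}, these values contribute at most
\[
KT^{1-k}\sum_{n\ge0}(n+1)^me^{-n\chi}=O(T^{1-k}).
\]
Inserting both bounds into \eqref{eq:lowsum} proves part (b). \hfill$\square$

\end{document}
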